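# Closed-Loop POMDP Values from Subexponentially Many Scenarios: Nearly Tight Bounds at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open-loop simplification saves work in a Partially Observable Markov Decision Process (POMDP) by removing observation branches. We ask how much of this branching is needed to recover the optimal closed-loop value. We count *scenarios*: sequences of random seeds, each of which selects one observation after every action and so generates a tree as large as the open-loop tree. Assume a fixed finite action set, exact belief updates, horizon $L$ and returns in $[0,1]$. We prove that $\exp\big(O(L(\log\log L)^3/(\varepsilon^2\log L))\big)$ scenarios give the optimal value with root-mean-square error $\varepsilon$. The scenario tree has a shape fixed in advance, and no mixing, smoothness or observability assumption is made. Conversely, any planner that accesses the problem only through scenarios needs $\exp(\Omega(L/\log L))$ of them for error $1/3$, even if it chooses them adaptively. At fixed accuracy, this determines the exponent up to powers of $\log\log L$. These bounds count scenarios, and each scenario still involves all action sequences.

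## 1 Introduction

A belief tree branches on actions and on observations. With $A$ actions and horizon $L$, action branching alone produces $A^L$ leaves. Observation branching multiplies this number by a second factor, which is also exponential in the known general-purpose guarantees.

Kong and Indelman [1] attack the second factor. They replace selected closed-loop steps by steps with no observation branching, and bound the optimal value from both sides. When the bounds fail to separate the actions, they restore branching. In the worst case, this ends at the original tree. Their work raises a basic question: *how much observation branching does a guarantee on the closed-loop value require?*

We study this question for trees built from common random seeds. One scenario gives a tree with a single observation under each action. Optimizing over this tree overestimates the value, because the optimizer sees the future. The usual remedy is to resample at every step, but even two samples per step produce $2^L$ scenarios.

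We show that exponential growth is unnecessary. At fixed accuracy and with a fixed number of actions, the required number $N$ of scenarios satisfies $N^{1/L}\to1$.

For returns in $[0,1]$, fixed $A$ and exact belief updates, our contributions are the following.

- **A subexponential estimator.** We estimate the optimal value to error $\varepsilon$ from $\exp\big(O(L(\log\log L)^3/(\varepsilon^2\log L))\big)$ scenarios, independently of the state and observation spaces (Theorem 1).
- **Bounds at the root.** Repeating the estimator gives upper and lower confidence bounds of width $2\varepsilon$ on every optimal $Q$-value at the root (Corollary 1).
- **A nearly matching lower bound.** Error $1/3$ requires $A^{(1-o(1))L/\log_2L}$ scenarios in the worst case (Theorem 2).

## 2 Related Work

**Open-loop simplification.** Besides [1], Flaspohler et al. [2] and Laouar et al. [3] omit observation branches where information has little value. The savings depend on the instance. Our estimator also applies when feedback matters at every step. Its unbranched steps sample an observation, whereas an open-loop step averages it out.

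**Sampling guarantees.** Sparse sampling [4], also used with particle beliefs [5], takes polynomially many samples per step. This amounts to $(L/\varepsilon)^{O(L)}$ scenarios. The standard bounds for multistage stochastic programs are likewise exponential in the number of stages [6].

The closest earlier general result we know is the multilevel method of Beck et al. [7], which builds on multilevel Monte Carlo [8]. Its finite-horizon counterpart needs $e^{O(L)}\operatorname{poly}(1/\varepsilon)$ scenarios (Lemma 1). Smaller bounds use further structure, such as restricted policy classes [9,10], few near-optimal nodes [11], access to transition densities [12], or optimal stopping [13]. We know of no earlier subexponential scenario bound for unrestricted policies and dynamics.

**Ingredients.** Optimizing over a sampled future is hindsight optimization [14], and correcting its bias is the subject of information relaxation [15]. Our updates adapt the multiplicative iterations of Cover [16] and of Dayan and Hinton [17]. We also use the Bernoulli race [18], mixing of past posteriors [19] and the randomized ski-rental threshold [20]. The potential argument is in the spirit of the mass-movement arguments of [21]. The induction in the lower bound is the one behind decision-tree rank [22].

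## 3 POMDP Preliminaries

Consider a POMDP with standard Borel state and observation spaces, initial belief $b_0$, and $A\ge2$ actions. We assume that the return $\sum_{t<L}r(b_t,a_t)$ lies in $[0,1]$. If only $|r|\le R_{\max}$ is known, an affine rescaling achieves this, and error $\varepsilon$ corresponds to $2LR_{\max}\varepsilon$.

Generate each observation as $z=\psi(b,a,\omega)$. Here $\omega$ is an independent random *seed*, and $z$ has the predictive law of the observation after action $a$ at belief $b$. A *node* of depth $t$ is a sequence $h=(a_0,\omega_1,\dots,a_{t-1},\omega_t)$. It determines the current belief. At depth $L$ it also determines the return $R(h)$. Define
$$(Tf)(h)=\max_a\mathbb E_\omega f(ha\omega),\qquad V=T^{L-t}R\ \text{ at depth }t.$$
By backward induction, the value of $V$ at the root is the optimal POMDP value $V^*(b_0)$. A *policy* assigns an action distribution to each node. Fix a deterministic optimal policy $\pi^*$.

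The proofs use only this tree and the function $R$. They therefore apply to any MDP with a seeded simulator, including a particle-belief MDP, and to multistage stochastic programs with $A$ choices per stage.

Logarithms are natural unless a base is shown. Implied constants and polynomials depend only on $A$.

## 4 Closed-Loop Values from Few Scenarios

### 4.1 Definition

A *scenario* is a sequence $\omega_{1:L}$. Evaluating it reveals the returns of all $A^L$ action sequences under these seeds. A *scenario tree* is built by repeatedly keeping a prefix of an earlier scenario and redrawing the remaining seeds.

Our estimator is assembled from *routines*. A routine receives a seed prefix and evaluates scenarios obtained by extending prefixes of it with fresh seeds, in a pattern fixed in advance. It returns one output for **each** action prefix of the same length. Its *cost* is the number of scenarios evaluated.

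We specify only the law of the output at each node. Outputs for different action prefixes share scenarios and may be dependent. Separate calls use fresh randomness.

A function on nodes has *price* $P$ if, for every $\delta\in(0,1]$, some routine of cost at most $P\delta^{-3}$ estimates it at every node with root-mean-square error at most $\delta$. Thus $R$ has price $1$ and the zero function has price $0$. We use two elementary facts.

- If a routine has cost $P$ and output bounded by $\operatorname{poly}(L)$, its mean has price $\operatorname{poly}(L)P$.
- A sum or maximum of $\operatorname{poly}(L)$ functions of price $P$ has price $\operatorname{poly}(L)P$.

### 4.2 Performance Guarantees

**Theorem 1.** *For every $A\ge2$ there is a constant $C_A$ with the following property. Let $L\ge16$ and $\varepsilon\in(0,1)$. For every POMDP as in Section 3, $V^*(b_0)$ can be estimated with root-mean-square error at most $\varepsilon$ from at most*
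$$N=\exp\left(C_A\,\frac{L(\log\log L)^3}{\varepsilon^2\log L}\right)$$
*scenarios. The shape of the scenario tree depends only on $A$, $L$ and $\varepsilon$.*

**Corollary 1.** *In the same setting, and after enlarging $C_A$, $O(N\log(A/\beta))$ scenarios give bounds*
$$lb(a)\le Q^*(b_0,a)\le ub(a),\qquad ub(a)-lb(a)=2\varepsilon,$$
*that hold for all $a$ with probability at least $1-\beta$. On this event, the bounds identify the optimal action whenever its $Q$-value exceeds all others by more than $4\varepsilon$.*

Both proofs are in Appendix IV. The rest of this section constructs the estimator. Put
$$\theta=\varepsilon/8,\quad \Lambda=\lceil\log L\rceil,\quad B=\lceil L^{1/4}\rceil,\quad m=\lceil L/B\rceil,\quad J=\lceil m/\Lambda\rceil,\quad \tau=L^{-3},$$
$$S=\Lambda\left\lceil \frac{C_0B(\log\Lambda)^2}{\theta^2\Lambda}\right\rceil ,$$
where the constant $C_0\ge1$ is chosen in Appendix IV. We assume that $L$ is large and $\theta\ge1/\Lambda$; the other cases follow from Lemma 1. After appending idle steps, the horizon consists of $B$ blocks of $m$ steps.

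### 4.3 Operations Within a Block

The first operation solves a block accurately, at exponential cost.

**Lemma 1 (Multilevel backup).** *There is a constant $c_A$ such that, if $f$ takes values in $[0,1]$ and has price $P$, then $Tf$ and each function $h\mapsto\mathbb E_\omega f(ha\omega)$ have price $c_AP$.*

The other operations improve a policy much more cheaply. For a path through a block, write $\mu(\text{path})=\prod_t\mu(a_t\mid h_t)$. The cost of a policy is that of a routine sampling its actions. A *weight* $\rho$ is the positive output of a routine at the end of the block. Expectations $\mathbb E_\pi$ start at a given first node $h_0$ of the block and include the randomness of $\rho$. Set
$$H=\lceil3\log_2L\rceil^{J}\binom{m+J+1}{J+1},\qquad\text{so that}\qquad \log H=O(m\log\Lambda/\Lambda).$$

The next two lemmas start from a policy $\mu$ with positive action probabilities and a weight $\rho$. Each constructs *trial policies* $\sigma_0,\dots,\sigma_{J-1}$ and a *successor* $\nu$. Each of these has cost at most $\operatorname{poly}(L)H(\operatorname{cost}\mu+\operatorname{cost}\rho)$. The conclusions hold for every $h_0$ and every policy $\pi$.

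**Lemma 2 (Hindsight update).** *If $\log\rho$ is bounded, the policies can be constructed so that*
$$\mathbb E_\pi\log\rho-\log\max_r\mathbb E_{\sigma_r}\rho\le\frac1J\left(1+\mathbb E_\pi\log\frac{\nu(\text{path})}{\mu(\text{path})}\right).$$

**Lemma 3 (Rejection update).** *If $\rho\in[1,2]$, the policies can be constructed so that*
$$\mathbb E_\pi\rho-\max_r\mathbb E_{\sigma_r}\rho\le\frac2J\left(1+\mathbb E_\pi\log_+\frac{\nu(\text{path})}{\mu(\text{path})}\right).$$

So either a trial policy competes with $\pi$, or the successor makes the actions of $\pi$ more likely. Mixing retains this progress.

**Lemma 4 (Mixing).** *Given $k\le L$ policies $\nu_1,\dots,\nu_k$ of cost at most $P$, there is a policy $\mu'$ with positive action probabilities and cost $\operatorname{poly}(L)P$ such that every path satisfies*
$$\mu'(\text{path})\ge\frac1{2k}\max_l\nu_l(\text{path}).$$

Lemmas 1–4 are proved in Appendix I.

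### 4.4 Propagating Lower Bounds

Number the block boundaries $i=0,\dots,B$, starting at the leaves. At each boundary we maintain lower bounds $F_0,\dots,F_{S-1}$ on $V$. A larger *level* $j$ is allowed more scenarios. We set $F_j=0$ for $j<0$. At the leaves, $F_j=R$ for $j\ge0$.

We now define the bounds $F'_j$ at the start of a block from the bounds $F_j$ at its end.

**Baseline.** At level $j$, let $W$ be obtained by applying $T$ repeatedly to the cheaper bound $F_{j-\Lambda}$. For a path ending at $h_m$, define
$$g=\sum_{t<m}\big(W(h_t)-\mathbb E_\omega W(h_ta_t\omega)\big)\ge0,\qquad \Delta=\big(F_j(h_m)-F_{j-\Lambda}(h_m)\big)_+.$$
Here $g$ is the loss from deviating from the baseline, and $\Delta$ is the gain available at the end. Let $\hat g\in[0,m]$ and $\hat\Delta\in[0,1]$ estimate them with mean absolute error at most $L^{-10}$.

**Payoffs.** A *scale* is a power of two in $[L^{-3},L]$. For scales $X$ and $Y$, define
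$$z_X(\Delta,g)=e^{-g/X}(X+\Delta)-X,$$
$$\bar z_Y(\Delta,g)=\mathbb E_U\big[\min(\Delta,Y)\mathbf 1\{g\le U\}-\min(g,U)\big].$$
The threshold $U$ has density $e^{u/Y}/(Y\Lambda)$ on $[0,\lambda Y]$, where $\lambda=\log(\Lambda+1)$. Both payoffs describe a policy that returns to the baseline once its loss would exceed a random threshold.

**Update.** Start with the uniform policy $\mu_0$. For $j=0,\dots,S-1$, do the following.

1. For each scale $X$, apply Lemma 2 to $\mu_j$ and the weight $X+z_X(\hat\Delta,\hat g)$.
2. For each scale $Y$, apply Lemma 3 to $\mu_j$ and the weight $1+\dfrac{\bar z_Y(\hat\Delta,\hat g)+\lambda Y}{(\lambda+1)Y}$.
3. Let $\mu_{j+1}$ be the mixture of $\mu_j$ and all the successors, given by Lemma 4.
4. Set
$$F'_j(h_0)=W(h_0)+\Big(\max_{(\sigma,z)}\mathbb E_\sigma z(\hat\Delta,\hat g)-\tau\Big)_+.$$
The maximum ranges over the trial policies of steps 1 and 2, each paired with its own payoff.

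Write $\mathbb E^*$ for expectation along $\pi^*$ from $h_0$, and put
$$p_j=F'_j(h_0)-\mathbb E^*F_{j-\Lambda}(h_m).$$
This is the gain that level $j$ carries through the block.

**Lemma 5 (Block guarantee).** *There is $\Gamma=\operatorname{poly}(L)H$ such that, at boundary $i$, we have $0\le F_j\le V$ and $F_j$ has price $\Gamma^{i+j}$. Moreover, at every first node of a block, $p_j\ge0$, and there are numbers $c_j\ge0$ with*
$$\sum_{j<S}c_j\le2\Lambda\log A\tag{1}$$
*such that, for all levels $j$ and scales $X,Y$,*
$$\mathbb E^*\log(1+\Delta/X)\le c_j+(p_j+2\tau)/X,\tag{2}$$
$$\mathbb E^*\min(\Delta,Y)\le(1+1/\Lambda)p_j+2\tau+2(\lambda+1)Yc_j.\tag{3}$$

The proof is in Appendix II. Failing to carry a gain uses up some of the budget (1), which all levels share.

### 4.5 Convergence of the Bounds

Put $\eta=2/\Lambda$. An *envelope* at a node $h$ on boundary $i$ is a vector $(\alpha_j)_{-\Lambda\le j<S}$ satisfying

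- $\alpha_j=1+i\eta/B$ for $j<0$;
- $\theta\le\alpha_j<\alpha_{j-\Lambda}$ for $j\ge0$;
- $\alpha_j\ge V(h)-F_j(h)-2i\tau$ for all $j$.

Its potential is
$$\Phi(\alpha)=\sum_{j=0}^{S-1}\varphi(\alpha_{j-\Lambda},\alpha_j),\qquad \varphi(u,v)=u\log\frac u{u-v}.$$

**Lemma 6 (Potential bound).** *Every node on boundary $i$ has an envelope with*
$$\Phi(\alpha)\le\Lambda+2\theta S\log(2S/\Lambda)+O\big(i\Lambda(\log\Lambda)^2/\theta\big).$$
*The implied constant does not depend on $C_0$.*

The proof is in Appendix III. This lemma explains the factor $1/\log L$ in Theorem 1. An envelope that stays large over many levels must have small decrements, so each such level contributes a logarithmic amount to $\Phi$.

## 5 A Nearly Matching Lower Bound

**Theorem 2.** *Fix $A\ge2$. Suppose a randomized planner accesses the problem only by evaluating scenarios, uses at most $N$ of them, and estimates $V^*(b_0)$ with mean absolute error at most $1/3$ for every POMDP as in Section 3. Then, as $L\to\infty$,*
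$$N\ge A^{(1-o(1))L/\log_2L}.$$
*This holds even if the planner chooses the seeds adaptively, and even for finite, fully observed problems.*

The proof is in Appendix V. One scenario cannot distinguish an action that is reliably good from an action that was lucky. We nest this ambiguity once every $O(\log L)$ steps, and each nesting doubles the number of scenarios needed.

## 6 Conclusions

For a fixed action set and any fixed $\varepsilon\le1/3$, the worst-case number of scenarios needed to estimate a closed-loop value in $[0,1]$ is
$$\exp\big(L/(\log L)^{1+o(1)}\big).$$
The observation branching needed per step therefore tends to one, although the total remains superpolynomial.

Three limitations remain. The constants are too large for practical use. The upper bound improves on the multilevel bound only when $1/\varepsilon$ is somewhat smaller than $\sqrt{\log L}$. Finally, Theorem 2 counts scenarios, so it does not give the same overhead for planners that expand only selected action sequences.

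# Supplementary Material

## I Proofs of Lemmas 1–4

### I.A Proof of Lemma 1

Choose $I$ with $2^{-I}\in(\delta/4,\delta/2]$. Let $\hat f_l$ estimate $f$ with root-mean-square error $2^{-l}$, and put $\hat f_{-1}=0$. For each $l=0,\dots,I$, average
$$\hat f_l(ha\omega)-\hat f_{l-1}(ha\omega)$$
over $\lceil32\cdot2^{5(I-l)/2}\rceil$ fresh seeds. Add these averages.

The bias is at most $2^{-I}$. Each difference has second moment at most $9\cdot4^{-l}$, so the variance is at most
$$\tfrac9{32}\,4^{-I}\sum_{l\le I}2^{-(I-l)/2}\le4^{-I}.$$
The root-mean-square error is thus at most $\delta$. The cost is
$$O\Big(P\sum_{l\le I}2^{5(I-l)/2}8^l\Big)=O(P\delta^{-3}).$$
To estimate $Tf$, use accuracy $\delta/\sqrt A$ for every action and take the maximum. ∎

### I.B Proof of Lemma 4

For a policy $\mu$, put $\mu^\circ=(1-L^{-2})\mu+L^{-2}/A$. To *tabulate* $\mu$ at a node, sample $\operatorname{poly}(L)$ actions and apply the same smoothing to their empirical distribution. All entries are then at least $L^{-2}/A$. By Hoeffding's inequality, with probability at least $1-L^{-6}$ they are all within a factor $1\pm L^{-3}$ of the entries of $\mu^\circ$.

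Consider the policy
$$\bar\mu(a\mid h)=\frac{\sum_l\nu_l^\circ(\text{path to }h)\,\nu_l^\circ(a\mid h)}{\sum_l\nu_l^\circ(\text{path to }h)}.$$
Its probabilities telescope along a path, giving $\bar\mu(\text{path})=k^{-1}\sum_l\nu_l^\circ(\text{path})$.

Define $\mu'$ by sampling from this formula with fresh tabulations, at $h$ and at its ancestors in the block, in place of the $\nu_l^\circ$. This takes at most $L^2$ tabulations. If all are accurate, every computed probability is at least $(1-3L^{-2})\bar\mu(a\mid h)$. Hence
$$\mu'(\text{path})\ge\big[(1-L^{-4})(1-3L^{-2})(1-L^{-2})\big]^m\,k^{-1}\max_l\nu_l(\text{path}).$$
The first factor is at least $1/2$. ∎

### I.C Proof of Lemma 2

We define random probability vectors $\hat p_r(h,\cdot)$ and random positive numbers $\hat v_r(h)$. Let $\hat p_0$ be a tabulation of $\mu$. The properties of tabulation give
$$\mathbb E\log\hat p_0(h,a)\ge\log\mu(a\mid h)-1/L.$$
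At the end of the block, let $\hat v_r=\rho$.

At any other node, draw $\hat p_r(h,\cdot)$. Independently, draw **one** fresh seed $\omega$, and make one call to obtain $\hat q_r(h,a)=\hat v_r(ha\omega)$ for all $a$. Set
$$\hat v_r(h)=\sum_a\hat p_r(h,a)\hat q_r(h,a),\qquad \hat p_{r+1}(h,a)=\frac{\hat p_r(h,a)\hat q_r(h,a)}{\hat v_r(h)}.$$
Let $\sigma_r(a\mid h)=\mathbb E\hat p_r(h,a)$ and $\nu=\sigma_J$. To sample from $\sigma_r$, draw $\hat p_r$ and sample from it. Independence and backward induction give $\mathbb E\hat v_r(h_0)=\mathbb E_{\sigma_r}\rho$.

Write $\ell_r(h)=\mathbb E\log\hat v_r(h)$. Taking logarithms in the update gives the exact identity
$$\mathbb E\log\hat p_{r+1}(h,a)-\mathbb E\log\hat p_r(h,a)=\mathbb E_\omega\ell_r(ha\omega)-\ell_r(h).$$
Sum this along a path of $\pi$ and take expectations. The right side telescopes to $\mathbb E_\pi\log\rho-\ell_r(h_0)$. By Jensen's inequality, $\ell_r(h_0)\le\log\mathbb E_{\sigma_r}\rho$ and $\log\nu(a\mid h)\ge\mathbb E\log\hat p_J(h,a)$. Summing over $r<J$ therefore yields
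$$\mathbb E_\pi\log\frac{\nu(\text{path})}{\mu(\text{path})}\ge\sum_{r<J}\big(\mathbb E_\pi\log\rho-\log\mathbb E_{\sigma_r}\rho\big)-1,$$
which proves the inequality.

For the cost, take as a unit one tabulation plus one call to $\rho$. Let $N_r(d)$ be the cost of $\hat v_r$ with $d$ steps remaining; it also bounds the cost of $\hat p_r$. Then
$$N_r(0)\le1,\qquad N_r(d)\le1+\sum_{l\le r}N_l(d-1).$$
Induction gives $N_r(d)\le\binom{d+r+1}{r+1}\le H$. ∎

### I.D Proof of Lemma 3

Put $n=\lceil3\log_2L\rceil$ and $\sigma_0=\mu$. Let $v_r(h)$ and $q_r(h,a)$ be the value and action value of $\sigma_r$ for the terminal weight $\rho$.

To sample from $\sigma_{r+1}$ at $h$, run $n$ independent rollouts of $\sigma_r$ from $h$. Accept each with probability $\rho/2$. Return the first action of the first accepted rollout, or an arbitrary action if none is accepted. Each rollout uses one seed sequence, shared by all action prefixes. Since each is accepted with probability at least $1/2$,
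$$\sigma_{r+1}(a\mid h)\ge(1-L^{-3})\,\sigma_r(a\mid h)\,\frac{q_r(h,a)}{v_r(h)}.\tag{4}$$
Let $\nu=\sigma_J$, and define
$$\Theta_r=\prod_{t<m}\frac{v_r(h_t)}{q_r(h_t,a_t)}.$$
Because $q_r(h,a)=\mathbb E_\omega v_r(ha\omega)$, successive conditioning gives
$$\mathbb E_\pi[\Theta_r\rho]=v_r(h_0)=\mathbb E_{\sigma_r}\rho.$$
Write $G=\log(\nu(\text{path})/\mu(\text{path}))$. Multiplying (4) over all steps and rounds gives $\sum_{r<J}\log\Theta_r\ge-G-1$. By the arithmetic–geometric mean inequality,
$$\frac1J\sum_{r<J}\Theta_r\ge e^{-(G+1)/J}\ge1-\frac{G_++1}J.$$
Multiply by $\rho\le2$ and take $\mathbb E_\pi$ to obtain the claim.

For the cost, take as a unit one call to $\mu$ plus one call to $\rho$. The cost $N_r(d)$ of a weighted rollout of $\sigma_r$ with $d$ steps remaining satisfies
$$N_0(d)\le d+1,\qquad N_r(d)\le1+n\sum_{d'=1}^dN_{r-1}(d').$$
Hence $N_r(d)\le n^r\binom{d+r+1}{r+1}\le H$. ∎

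## II Proof of Lemma 5

We argue by induction on the boundary $i$. The claims about $F_j$ are immediate at the leaves.

**The functions are lower bounds.** Telescoping shows that every policy $\sigma$ satisfies
$$\mathbb E_\sigma F_{j-\Lambda}(h_m)=W(h_0)-\mathbb E_\sigma g.\tag{5}$$
Draw an independent threshold $U\ge0$. Follow $\sigma$ until its next action would raise the accumulated loss above $U$. From then on, act greedily for $W$, which adds no loss.

Couple this policy with $\sigma$. Its total loss is at most $\min(g,U)$, and the two paths coincide when $g\le U$. Also $V\ge F_{j-\Lambda}+\Delta$ at the end of the block. Applying (5) to the modified policy gives
$$V(h_0)\ge W(h_0)+\mathbb E_\sigma\big[\Delta\mathbf 1\{g\le U\}-\min(g,U)\big].$$
If $U$ is exponential with mean $X$, the bracket averages to $z_X$. For the other threshold law, its average is at least $\bar z_Y$.

Both payoffs are $1$-Lipschitz in $\Delta$ and $2L^3$-Lipschitz in $g$. Replacing $(\Delta,g)$ by the estimates therefore changes their means by at most $\tau$. Since $0\le W\le V$, we obtain $0\le F'_j\le V$.

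**Price.** Put $P_j=\Gamma^{i+j}$. For $\Gamma\ge H$ and large $L$, we have $\Gamma^\Lambda\ge(\log L)^m\ge c_A^m$. By Lemma 1, $W$ and its action values have price $P_j$ throughout the block. Each weight thus has cost $\operatorname{poly}(L)P_j$.

Let $Z_j$ be the cost of $\mu_j$, so $Z_0=0$. There are $O(\Lambda)$ scales and $O(J\Lambda)$ trial policies at each level. By Lemmas 2–4 and the two facts in Section 4.1, both $Z_{j+1}$ and the price of $F'_j$ are at most
$$\operatorname{poly}(L)H(Z_j+P_j).$$
Choose $\Gamma$ to be twice this factor $\operatorname{poly}(L)H$. Induction on $j$ gives $Z_j\le P_j$, so $F'_j$ has price $\Gamma P_j$.

**The shared budget.** Define
$$c_j=\frac1J\left(1+\mathbb E^*\max_\nu\log\frac{\nu(\text{path})}{\mu_j(\text{path})}\right),$$
where $\nu$ ranges over $\mu_j$ and all successors at level $j$. The maximum is nonnegative on every path. Thus $c_j$ bounds the right side of Lemma 2, and $2c_j$ bounds that of Lemma 3, for $\pi=\pi^*$.

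The quantity $-\mathbb E^*\log\mu_j(\text{path})$ is nonnegative and starts at $m\log A$. By Lemma 4, it decreases by at least $Jc_j-O(\log\Lambda)$ at level $j$. Hence
$$J\sum_jc_j\le m\log A+O(S\log\Lambda)\le2m\log A,$$
because $S\le B\operatorname{polylog}L$. This proves (1).

**Inequality (2).** Put $\gamma=\mathbb E^*g\ge0$. By (5) and the definition of $F'_j$, we have $p_j\ge\gamma$, and every trial satisfies
$$\mathbb E_\sigma z(\hat\Delta,\hat g)\le p_j-\gamma+\tau.\tag{6}$$
Apply Lemma 2 to the weight $e^{-\hat g/X}(X+\hat\Delta)$. With (6), it gives
$$\mathbb E^*\log(1+\hat\Delta/X)-\mathbb E^*\hat g/X\le c_j+\log\big(1+(p_j-\gamma+\tau)/X\big).$$
Use $\log(1+x)\le x$. The terms in $\gamma$ cancel, and the estimation errors contribute at most $2L^{-10}/X$. This proves (2).

**Inequality (3).** The payoff $\bar z_Y$ lies in $[-\lambda Y,Y]$, so its weight lies in $[1,2]$. With $x=\min(g,\lambda Y)$,
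$$\min(\Delta,Y)-g-\bar z_Y\le\int_0^x(Y+u-g)\frac{e^{u/Y}}{Y\Lambda}\,du=\frac{(x-g)e^{x/Y}+g}{\Lambda}\le\frac g\Lambda.$$
Lemma 3 and (6) therefore give
$$\mathbb E^*\min(\Delta,Y)-(1+1/\Lambda)\gamma-3L^{-10}\le p_j-\gamma+\tau+2(\lambda+1)Yc_j.$$
Since $\gamma\le p_j$, this proves (3). ∎

## III Proof of Lemma 6

On $u>v\ge0$, the function $\varphi$ is nonnegative and jointly convex, by the log-sum inequality. It is nonincreasing in $u$, because $\partial_u\varphi=\log x+1-x\le0$ for $x=u/(u-v)$. All envelope entries are at most $2$.

At the leaves, take $\alpha_j=\theta(2-j/S)$ for $j\ge0$. The first $\Lambda$ terms of $\Phi$ are at most $1$ each. The others are at most $2\theta\log(2S/\Lambda)$ each. This proves the case $i=0$.

Now let $\alpha$ be the envelope at the random endpoint $h_m$ of $\pi^*$, on boundary $i$. Put $\bar\alpha=\mathbb E^*\alpha$. We construct an envelope at $h_0$ by explicit formulas, so measurability is preserved.

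**Step 1: Transfer (2) and (3) to the envelope.** Fix $j\ge0$, and define
$$\xi=\alpha_{j-\Lambda}-\alpha_j>0,\qquad s=\alpha_{j-\Lambda}-\big(V(h_m)-F_{j-\Lambda}(h_m)-2i\tau\big)\ge0.$$
The envelope inequality at level $j$ gives $\xi\le s+\Delta$. Set $y_j=p_j+\mathbb E^*s+2\tau$. Since $\mathbb E^*V(h_m)=V(h_0)$,
$$V(h_0)-F'_j(h_0)-2(i+1)\tau=\bar\alpha_{j-\Lambda}-y_j.\tag{7}$$
In particular, $2\tau\le y_j\le3$.

The increasing functions $\log(1+x/X)$ and $\min(x,Y)$ have Lipschitz constants $1/X$ and $1$. So (2) and (3) imply
$$\mathbb E^*\log(1+\xi/X)\le c_j+y_j/X,\tag{8}$$
$$\mathbb E^*\min(\xi,Y)\le(1+1/\Lambda)y_j+2(\lambda+1)Yc_j.\tag{9}$$

**Step 2: Bound one term of the potential.** Put $M=2/\theta$ and $w=\alpha_{j-\Lambda}/\bar\alpha_{j-\Lambda}$. Then $0<w\le M$ and $\mathbb E^*w=1$. Choose scales with
$$M\Lambda\le X/y_j\le2M\Lambda,\qquad M\log(2e\Lambda)\le Y/y_j\le2M\log(2e\Lambda).$$
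Such scales exist because $M\le2\Lambda$ and $2\tau\le y_j\le3$. We claim that
$$w\log\frac{\xi}{y_jw}\le\frac{\min(\xi,Y)}{y_j}-w+M\log(1+\xi/X).\tag{10}$$
For $\xi\le Y$, this follows from $\log x\le x-1$. For $\xi>Y$, add the two inequalities
$$w\log\frac\xi X\le M\log(1+\xi/X),\qquad w\log\frac{eX}{y_jw}\le w\log\frac{2eM\Lambda}w\le M\log(2e\Lambda)\le\frac Y{y_j}.$$

Take expectations in (10), and use (8) and (9). This gives
$$\mathbb E^*\Big[w\log\frac{\xi}{y_jw}\Big]\le\eta+Kc_j,\qquad K=O\big((\log\Lambda)^2/\theta\big).$$
Multiplying by $\bar\alpha_{j-\Lambda}\le2$ and rearranging,
$$\bar\alpha_{j-\Lambda}\log\frac{\bar\alpha_{j-\Lambda}}{e^\eta y_j}\le\mathbb E^*\varphi(\alpha_{j-\Lambda},\alpha_j)+2Kc_j.\tag{11}$$
By convexity of $\varphi$, (11) also holds with $\mathbb E^*\xi$ in place of $e^\eta y_j$. It therefore holds with
$$y_j^\circ=\min(e^\eta y_j,\mathbb E^*\xi)$$
in that place.

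**Step 3: Assemble the terms.** Define $\alpha_j^\circ=\bar\alpha_{j-\Lambda}-y_j^\circ$ for $j\ge0$, and $\alpha_j^\circ=\bar\alpha_j$ for $j<0$. For $j\ge0$,
$$\bar\alpha_j\le\alpha_j^\circ<\bar\alpha_{j-\Lambda}\le\alpha_{j-\Lambda}^\circ.$$
Since $\varphi$ is nonincreasing in its first argument, (11) and (1) give
$$\Phi(\alpha^\circ)\le\sum_j\varphi(\bar\alpha_{j-\Lambda},\alpha_j^\circ)\le\mathbb E^*\Phi(\alpha)+4K\Lambda\log A.\tag{12}$$

**Step 4: Absorb the factor $e^\eta$ by a shift.** Define $\tilde\alpha_j=\alpha^\circ_{j-\Lambda}$ for $j\ge0$, and $\tilde\alpha_j=\alpha_j^\circ+1/B$ for $j<0$. Put
$$\alpha'=(1-\eta)\alpha^\circ+\eta\tilde\alpha.$$
Since $y_j\ge(1-\eta)y_j^\circ$, the right side of (7) is at most
$$(1-\eta)\alpha_j^\circ+\eta\bar\alpha_{j-\Lambda}\le\alpha'_j.$$
The remaining envelope conditions follow from the construction. So $\alpha'$ is an envelope at $h_0$.

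The shift removes $\Lambda$ nonnegative terms from the potential. It adds $\Lambda$ terms, each at most $2\log(2B)$. By convexity,
$$\Phi(\alpha')\le\Phi(\alpha^\circ)+2\eta\Lambda\log(2B)=\Phi(\alpha^\circ)+O(\Lambda).$$
Together with (12), this bounds the increase per block by $O(\Lambda(\log\Lambda)^2/\theta)$. ∎

## IV Proofs of Theorem 1 and Corollary 1

Lemma 1 estimates $V^*(b_0)$ from $c_A^L\varepsilon^{-3}$ scenarios. This satisfies the stated bound, for a suitable $C_A$, if $L$ is bounded or $\theta<1/\Lambda$. We may therefore use the construction of Section 4.

We claim that, at the root, some level $j\in[S-\Lambda,S)$ satisfies
$$V-F_j\le6\theta+2B\tau.\tag{13}$$
Suppose not. The envelope of Lemma 6 then exceeds $6\theta$ on the last $\Lambda$ levels, and hence on all levels.

Put $n=S/\Lambda$. Each residue class modulo $\Lambda$ contributes $n$ terms to $\Phi$. Its decrements $d_1,\dots,d_n$ sum to at most $2$. By Jensen's inequality, its contribution is at least
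$$6\theta\sum_{l\le n}\log\frac{6\theta}{d_l}\ge6\theta n\log(3\theta n).$$
Lemma 6 now gives
$$6\theta S\log(3\theta n)\le\Lambda+2\theta S\log(2n)+O\big(B\Lambda(\log\Lambda)^2/\theta\big).$$
We have $n\ge B/\Lambda$ and $\theta\ge1/\Lambda$. For large $L$, it follows that $\log(3\theta n)\ge\frac23\log(2n)$ and $\log(2n)\ge\Lambda/5$. Hence
$$S=O\big(B(\log\Lambda)^2/\theta^2\big),$$
with a constant independent of $C_0$. A sufficiently large $C_0$ makes this a contradiction, which proves (13).

Thus $\max_jF_j$ lies between $V^*(b_0)-7\theta$ and $V^*(b_0)$. Estimating it with root-mean-square error $\theta$ gives total error at most $\varepsilon$. By Lemma 5, the cost is $\operatorname{poly}(L)\Gamma^{B+S}$. Finally,
$$(B+S)\log\Gamma=O\left(\frac{B(\log\Lambda)^2}{\theta^2}\cdot\frac{m\log\Lambda}{\Lambda}\right)=O\left(\frac{L(\log\log L)^3}{\varepsilon^2\log L}\right).$$
Every routine has a fixed calling pattern, so the scenario tree has a fixed shape. This proves Theorem 1. ∎

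For Corollary 1, force the first action to be $a$ and apply Theorem 1 with accuracy $\varepsilon/2$. The same scenarios serve all $a$. Each estimate is within $\varepsilon$ of $Q^*(b_0,a)$ with probability at least $3/4$. Take the median of $O(\log(A/\beta))$ independent runs, and subtract and add $\varepsilon$. A union bound over the actions finishes the proof. ∎

## V Proof of Theorem 2

**Construction.** Let $r$ be the least integer with $K:=A^r\ge10L\log(10L)$. Put
$$D=\lfloor(L-1)/r\rfloor,\qquad q=\frac1{10L}.$$
Divide the first $Dr$ steps into $D$ stages. In each stage the agent chooses one of $K$ action sequences, and only the last seed of the stage matters. Seeds are uniform on a finite set $\Omega$ with $\sqrt{K/|\Omega|}\le q$.

The state is the history, and it is observed. All rewards are zero except the last. Beliefs and observations therefore reveal nothing about the unknown final reward.

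We generate that reward randomly. Give each node at a stage boundary a hidden type, *good* or *bad*.

- At a good node, draw an independent Bernoulli$(q)$ bit for each action sequence $a$. All children $(a,\omega)$ are good if this bit is $1$, and bad otherwise.
- At a bad node, every child $(a,\omega)$ is independently good with probability $q$.

Given their types, the children generate their subtrees independently. The final reward is $1$ if the node reached after stage $D$ is good, and $0$ otherwise.

**The values differ.** Let $v_d^+$ and $v_d^-$ be the expected optimal values of a good and a bad node with $d$ stages remaining. Then $v_0^+=1$ and $v_0^-=0$.

A good node has an action sequence with bit $1$ except with probability $(1-q)^K\le q$. Hence $v_d^+\ge v_{d-1}^+-q$.

At a bad node, each action value is an average of $|\Omega|$ independent variables in $[0,1]$, with common mean at most $q+v_{d-1}^-$. The expected maximum over the $K$ action sequences exceeds that mean by at most $\sqrt{K/|\Omega|}$. Hence $v_d^-\le v_{d-1}^-+2q$.

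It follows that $v_D^+\ge0.9$ and $v_D^-\le0.2$.

**The scenarios do not distinguish the types.** We claim that, with $d$ stages remaining, the returns on any fixed set of fewer than $2^d$ scenarios have the same joint law at a good node and at a bad node.

For $d=0$, the set is empty. For $d>0$, partition the scenarios by the relevant seed of the first stage. At most one part, with seed $\omega^*$ say, has $2^{d-1}$ or more members. By induction, the returns in every other part have a law that does not depend on the types of the corresponding children.

The subtrees are conditionally independent given the types. So the joint law of all the returns depends only on the types of the $K$ children $(a,\omega^*)$, if such a part exists. These types are independent Bernoulli$(q)$ variables under both a good and a bad parent. This proves the claim.

**Adaptive planners.** Suppose $N<2^D$, and fix the planner's internal randomness. The probability of a given transcript is the probability that the scenarios listed in it have the listed returns. By the claim, this is the same for both root types.

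The planner's output therefore has the same mean in both cases. The error guarantee makes this mean at least $0.9-1/3$ and at most $0.2+1/3$, which is impossible. Thus $N\ge2^D$. Since $r=(1+o(1))\log L/\log A$,
$$N\ge2^D=A^{(1-o(1))L/\log_2L}.$$
∎
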